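\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bsig}{\boldsymbol{\sigma}}

\begin{document}
\title{Ghost Locations from Exact Angles of Arrival: A Doubly Logarithmic Law for Generic Base Stations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Direct localization with distributed massive MIMO arrays recognizes the line-of-sight (LOS) paths because they point to a common location. Its analysis assumes that no other location is consistent with the arrivals at all base stations. We determine how badly this assumption can fail. Suppose that each of $L$ base stations knows exactly the angles of arrival of its at most $P$ paths, and let $G$ be the largest number of consistent locations over all channels. For almost every placement of the stations in two or three dimensions, and for $3\le L\le c\ln P$, we prove that $\ln(G/P)$ is within constant factors of $\min\{\ln P,\,r\ln(2+r)\}$, where $r=(\ln P)/L$. The lower bound holds for every placement. Thus, for small $\epsilon$ and large $P$, $\Theta(\epsilon^{-1}\ln\ln P)$ stations are necessary and sufficient to reach $G\le P^{1+\epsilon}$, whereas $o(\ln\ln P)$ stations in the plane always allow $G\ge P^{3/2-o(1)}$. The upper bound follows from a new entropy inequality. It extends to blocked LOS paths, to exact unlabeled ranges, and to explicit rational placements in the plane.
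\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{assive} arrays can separate many multipath components by their angle of arrival (AOA), but they do not reveal which component is the line-of-sight (LOS) path. Garcia \emph{et al.}~\cite{garcia} resolve this ambiguity by processing all base stations jointly. Their method, DiSouL, looks for a location that is \emph{consistent}, in the sense that every base station receives a path from its direction. Their recovery theorem assumes that the AOAs are recovered exactly and that the source is the only consistent location. Other consistent locations are known as ghosts. With unconstrained channel gains, a ghost explains the array snapshots exactly as well as the source does.

Ghosts are a classical difficulty in bearings-only localization~\cite{bishop}. For randomly drawn scenes they may have probability zero~\cite{liu}, but this offers no guarantee in a structured environment. If each station receives $P$ paths, then $P$ consistent locations can never be excluded, because $P-1$ reflectors may be visible to all stations. Three stations can have on the order of $P^2$ of them; see~\cite{three} for sharp counts in the multi-target setting. The design question is how fast the worst case falls from $P^2$ towards $P$ as the number $L$ of stations grows.

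In combinatorial geometry, this is the problem of counting the points common to $L$ pencils of $P$ lines, raised by Rudnev for $L=4$. Improving on~\cite{chang}, Roche-Newton and Warren~\cite{rnw} proved the bound $O(P^{11/6})$ for four non-collinear centers. The Szemer\'edi--Trotter theorem~\cite{st} gives $O(P^2/L+P)$ when no three centers are collinear, which reaches $P^{1+\epsilon}$ only for $L$ of order $P^{1-\epsilon}$. In the other direction, there are integer placements with no three stations collinear and $\Omega(P^{3/2}/L^3)$ consistent locations~\cite{rnw}, following a construction in~\cite{ars}. Hence no argument that uses only the absence of collinear triples can succeed with fewer than polynomially many stations.

Generic placements have been studied in discrete tomography. Matou\v{s}ek, P\v{r}\'iv\v{e}tiv\'y and \v{S}kovro\v{n}~\cite{mps} showed that almost every choice of $L$ parallel projections determines all planar sets of up to $2^{cL/\log L}$ points. See~\cite{dym,lester} for recent work and~\cite{dgp} for projections from finite centers. Such uniqueness requires at least logarithmically many projections, so it says nothing about the number of ghosts when there are fewer. The counting problem is also a form of list recovery, which has been studied for random linear codes of large block length~\cite{bcdz}. Here the block length is $L$, and it is tiny compared with the lists.

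In this paper, we determine the worst-case number $G$ of consistent locations for exact AOAs, up to constant factors in $\ln(G/P)$. For almost every placement and $3\le L\le c\ln P$,
\begin{equation}\label{eq:law}
\ln\frac{G}{P}\asymp\min\Big\{\ln P,\ \frac{\ln P}{L}\ln\Big(2+\frac{\ln P}{L}\Big)\Big\},
\end{equation}
and the lower bound holds for every placement. The transition from polynomially many ghosts per path to $P^{o(1)}$ ghosts per path therefore takes place when $L$ is of order $\ln\ln P$. This is exponentially fewer stations than uniqueness requires. The same law holds in three dimensions, where greater robustness to multipath was suggested in~\cite{garcia}. The main tool is an inequality that limits how often the points of an arbitrary finite set can share an AOA.

Notation: $|\cdot|$ is the cardinality of a set and $x_+=\max\{x,0\}$. Entropy $H$ and mutual information $I$ are in nats. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and subscripts indicate any dependence. The symbol $\asymp$ means equality up to such constants. Sums of sets are Minkowski sums.

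\section{System Model}

Let $D\in\{2,3\}$. The base stations are located at $\bs_1,\ldots,\bs_L\in\R^D$. The source lies in a region $\mathcal{R}\subset\R^D$ that has nonempty interior and contains no station. The AOA of a location $\bu$ at station $l$ is the direction $\theta_l(\bu)=(\bu-\bs_l)/\|\bu-\bs_l\|$. As in~\cite{garcia}, station $l$ observes a snapshot
\begin{equation}\label{eq:model}
\mathbf{z}_l=\sum_{\theta\in\Theta_l}\alpha_{l,\theta}\,\mathbf{a}_l(\theta)+\mathbf{n}_l,\qquad |\Theta_l|\le P,
\end{equation}
where $\mathbf{a}_l$ is the array response and $\mathbf{n}_l$ is noise. The set $\Theta_l$ contains the AOA of the source. Its other elements and all gains are arbitrary.

\begin{definition}[consistent location~\cite{garcia}]
A location $\bu\in\mathcal{R}$ is consistent with station $l$ if $\theta_l(\bu)\in\Theta_l$. For a fixed placement, $G=G(P)$ is the supremum, over all sets $\Theta_l$ of at most $P$ directions, of the number of locations consistent with all $L$ stations.
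\end{definition}

Any consistent location can be declared the source by relabeling the paths, and this does not change the distribution of~\eqref{eq:model}. Consequently, every estimator that outputs $J$ candidates from the snapshots includes the source with probability at most $J/G$ on some channel. This applies to direct and two-step methods alike. Conversely, if the AOAs are recovered exactly, a list of $G$ candidates always suffices.

The upper bounds require a condition on the placement. A \emph{valuation} on a field is a map $v$ into $\R\cup\{\infty\}$, infinite only at zero, such that
\[
v(xy)=v(x)+v(y),\qquad v(x+y)\ge\min\{v(x),v(y)\}.
\]
We use two standard facts~\cite{ep}. In a vanishing sum, the smallest valuation is attained at least twice. Every valuation on a subfield of $\R$ extends to $\R$.

\begin{definition}[admissible placement]
A planar placement $\bs_l=(x_l,y_l)$ is admissible if some valuation on $\R$ satisfies
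\begin{equation}\label{eq:adm}
v(x_l)=2^{l+1},\quad v(y_l)=2^l,\qquad l=1,\ldots,L.
\end{equation}
A placement in $\R^3$ is admissible if its $3L$ coordinates are algebraically independent over $\mathbb{Q}$.
\end{definition}

Algebraically independent numbers can be given any prescribed real valuations, by assigning to each polynomial the least weight of its monomials. Hence Lebesgue-almost every placement is admissible. In the plane, the $2$-adic valuation also gives the explicit examples
\begin{equation}\label{eq:explicit}
x_l=2^{2^{l+1}}k_l/3^{J},\qquad y_l=2^{2^l}k'_l/3^{J},
\end{equation}
with $k_l,k'_l$ odd. These approximate any placement in a bounded area to within $2^{-b}$, using $O(2^L+b)$ bits per coordinate.

No three admissible stations are collinear. For $D=3$ this is immediate. For $D=2$ and $l<l'<l''$, the collinearity determinant has a unique term of least valuation, namely $x_ly_{l'}$.

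\section{Counting the Consistent Locations}

\subsection{Principle}

If there are many more than $P$ consistent locations, then at every station most of them share their AOA with many others. We measure the distance between coordinates with a valuation, a device familiar from Monsky's work~\cite{monsky}. In suitable coordinates, moving along a bearing line of station $l$ changes one coordinate at some level $t$ and the other at level $t+\tau_l$, where $\tau_l$ is proportional to $2^l$.

A large set on such a line forces one of two things. Either the set of locations branches in two consecutive blocks of $\tau_l$ levels, or one coordinate carries information about the next block of the other. Each effect is the increment of a bounded potential, so the contributions of the stations telescope. The decomposition of entropy into levels is in the spirit of~\cite{hs}.

\subsection{An Inequality for Shared Angles}

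Let $Z$ be a finite set. A \emph{chain} is a sequence $(\cX_t)_{t\in\mathbb{Z}}$ of partitions of $Z$, each refining the previous one, that is trivial for all sufficiently negative $t$.

\begin{definition}[aligned partition]
Fix two chains $(\cX_t)$, $(\cY_t)$ and an integer $\tau\ge1$. A partition $\cF$ of $Z$ is $\tau$-aligned if the following hold.
\begin{enumerate}
\item For large $t$, $\cX_t$ separates the points of each class of $\cF$.
\item For at least half of the residue classes modulo $\tau$, and all $t$ in those classes, $\cX_t$ and $\cY_{t+\tau}$ induce the same partition on each class of $\cF$.
\end{enumerate}
\end{definition}

We write $\cF(u)$ for the class containing $u$.

\begin{lemma}\label{lem:chains}
Let $|Z|=n$ and let $\tau_0\ge1$ be an integer. Suppose that $\cF_l$ is $2^l\tau_0$-aligned for $l=1,\ldots,L$, with respect to the same two chains. Then, for all $h\ge1$,
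\[
\sum_{l=1}^L\sum_{u\in Z}\min\{h,\ln|\cF_l(u)|\}\le76\,(4+\ln h)\,n\ln n.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:chains}.
\end{proof}

\begin{lemma}\label{lem:angles}
Let the placement be admissible and let $Z\subset\mathcal{R}$ have $n$ points. Let $m_l(\bu)$ be the number of points of $Z$ with the same AOA as $\bu$ at station $l$. Then, for all $h\ge1$,
\begin{equation}\label{eq:key}
\sum_{l=1}^L\sum_{\bu\in Z}\min\{h,\ln m_l(\bu)\}\le228\,(4+\ln h)\,n\ln n.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:angles}.
\end{proof}

The right side of~\eqref{eq:key} does not depend on $L$. The next lemma turns an inequality of this form into a count.

\begin{lemma}\label{lem:count}
Let $f_1,\ldots,f_L$ be functions on an $n$-point set $Z$, and put $m_l(u)=|f_l^{-1}(f_l(u))|$. Suppose that
\[
\sum_{l,u}\min\{h,\ln m_l(u)\}\le\Lambda n(1+\ln h)\quad\text{for all }h\ge1.
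\]
Let $|\Theta_l|\le P$, and suppose that each $u\in Z$ satisfies $f_l(u)\in\Theta_l$ for at least $M$ indices $l$. Then, with $N=LP/M$ and $\rho=\Lambda/M$,
\[
\ln(n/N)\le C\rho\ln(2+\rho).
\]
\end{lemma}
\begin{proof}
Put $x=\ln(n/N)$, and assume $x>0$. Call $(u,l)$ an incidence if $f_l(u)\in\Theta_l$. There are at least $nM$ incidences, and the sum of $1/m_l(u)$ over them is at most $LP=nMe^{-x}$.

If $x\le2$, take $h=1$ and use $\min\{1,\ln m\}\ge1-1/m$. This gives $\rho\ge1-e^{-x}\ge x/3$.

If $x>2$, take $h=x/2$. At most $LPe^h\le nM/2$ incidences have $m_l(u)<e^h$, so $h\le2\rho(1+\ln h)$. Since $1+\ln h\le2\sqrt h$, we have $h\le16\rho^2$. Substituting this in the logarithm gives the claim.
\end{proof}

\subsection{Channels with Many Ghosts}

The following constructions apply to every placement, admissible or not.

\begin{lemma}\label{lem:lower}
Let $L,P\ge3$ and $r=(\ln P)/L$.
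\begin{enumerate}
\item[(i)] If $r$ exceeds an absolute constant, then $\ln(G/P)\ge c\min\{\ln P,\,r\ln(2+r)\}$.
\item[(ii)] If $\epsilon>0$ and $L\le c_\epsilon\ln\ln P$, then $G\ge P^{1+1/D-\epsilon}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{The Required Number of Base Stations}

Combining the lemmas gives the main result.

\begin{theorem}\label{thm:main}
Let $D\in\{2,3\}$, $L,P\ge3$ and $r=(\ln P)/L$.
\begin{enumerate}
\item[(a)] Every admissible placement satisfies
\[
\ln(G/P)\le C\min\{\ln P,\,r\ln(2+r)\}.
\]
\item[(b)] If $L\le c\ln P$, every placement satisfies
\[
\ln(G/P)\ge c\min\{\ln P,\,r\ln(2+r)\}.
\]
If $L\le c_\epsilon\ln\ln P$, every placement satisfies $G\ge P^{1+1/D-\epsilon}$.
\item[(c)] For $0<\epsilon<c$ and $P\ge P_0(\epsilon)$, the least $L$ for which some placement has $G\le P^{1+\epsilon}$ lies between $c\epsilon^{-1}\ln\ln P$ and $C\epsilon^{-1}\ln\ln P$. Every admissible placement with at least the latter number of stations has $G\le P^{1+\epsilon}$.
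\end{enumerate}
\end{theorem}
\begin{proof}
The first three admissible stations are not collinear. Every consistent location is therefore the intersection of two distinct bearing lines of these stations, so $G\le3P^2$. Apply Lemmas~\ref{lem:angles} and~\ref{lem:count} to the set of consistent locations, with $M=L$ and $\Lambda=912\ln(3P^2)$. This proves (a). Part (b) is Lemma~\ref{lem:lower}.

For (c), part (a) bounds $\ln(G/P)$ by $C(\ln P)(\ln\ln P)/L$ for large $P$, which gives sufficiency. If $L\le c'\epsilon^{-1}\ln\ln P$ and $P$ is large, then $r\ge\sqrt{\ln P}$, and so $r\ln(2+r)\ge\epsilon(\ln P)/(2c')$. For small enough $c'$ and $\epsilon$, part (b) gives $G>P^{1+\epsilon}$. Removing stations cannot decrease $G$, which covers $L<3$.
\end{proof}

A single admissible placement works for all $P$ and all channels at once. With the number of stations in (c), the rational coordinates~\eqref{eq:explicit} need only $(\ln P)^{O(1/\epsilon)}+O(b)$ bits.

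\section{Other Observation Models}

\subsection{The Case of Blocked LOS Paths}

When some LOS paths are blocked, the source is consistent with only some of the stations. DiSouL then lowers the required number of consistent paths~\cite{garcia}. The bound extends to this setting.

\begin{theorem}\label{thm:blocked}
Let the placement be admissible, $3\le M\le L$, $P\ge3$ and $N=LP/M$. The number of locations consistent with at least $M$ stations is at most
\[
N\exp\Big(C\,\frac{\ln N}{M}\ln\Big(2+\frac{\ln N}{M}\Big)\Big).
\]
\end{theorem}
\begin{proof}
For each such location, choose $M$ stations with which it is consistent. No three are collinear, so at most $M/2$ pairs of them see it along the same line. Each remaining pair supplies two distinct lines that determine the location. The number $n$ of locations thus satisfies $nM(M-2)\le L^2P^2$, and $n\le3N^2$. Apply Lemmas~\ref{lem:angles} and~\ref{lem:count} with $\Lambda=912\ln(3N^2)$.
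\end{proof}

In particular, $O(\ln\ln P)$ stations still give a list of size $P^{1+\epsilon}$ when only a fixed, unknown fraction of them is in LOS. The implied constant depends on $\epsilon$ and on that fraction.

\subsection{The Case of Unlabeled Ranges}

The same upper bound holds for generic linear measurements in any dimension, and hence for exact times of arrival.

\begin{theorem}\label{thm:linear}
Let $L\ge d\ge2$, $P\ge3$ and $r=(\ln P)/L$. Let $\mathbf{w}_l=(1,w_{l2},\ldots,w_{ld})$, where the $L(d-1)$ numbers $w_{li}$, $i\ge2$, are algebraically independent over $\mathbb{Q}$. For any sets $T_l\subset\R$ with $|T_l|\le P$, the number of $\mathbf{x}\in\R^d$ such that $\mathbf{w}_l^{\mathrm T}\mathbf{x}\in T_l$ for all $l$ is at most
\[
P\exp\big(C_d\,r\ln(2+r)\big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

For ranges, take $d=D+1$, $\mathbf{w}_l=(1,\bs_l)$ and $\mathbf{x}=(\|\bu\|^2,-2\bu)$, so that $\mathbf{w}_l^{\mathrm T}\mathbf{x}=\|\bu-\bs_l\|^2-\|\bs_l\|^2$. For large $P$ and almost every placement of $C\epsilon^{-1}\ln\ln P$ stations, at most $P^{1+\epsilon}$ locations therefore match given lists of $P$ ranges per station. We do not prove a converse for ranges.

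\subsection{The Case of Multiple Sources}

Suppose that at most $K$ sources are seen by all stations, without multipath. The worst-case number of consistent locations is then between $G(\lfloor K/L\rfloor)$ and $G(K)$. For the lower bound, start from any lists of $\lfloor K/L\rfloor$ AOAs, and put a source at one consistent location on each bearing that contains one. The doubly logarithmic law therefore also governs the classical multi-target ghost problem.

\section{Conclusions}

We have characterized the worst-case ambiguity left by exact, unlabeled AOAs. Every placement of $o(\ln\ln P)$ stations admits $P^{3/2-o(1)}$ consistent locations in the plane and $P^{4/3-o(1)}$ in space. For almost every placement, a sufficiently large multiple of $\ln\ln P$ stations reduces this number to $P^{1+\epsilon}$, and~\eqref{eq:law} describes the decrease up to $L$ of order $\ln P$.

Two questions remain open here. The first is the exact exponent for a fixed number of stations. The second is finite angular resolution. In a compact region, the bounds persist by compactness for well-separated candidates and sufficiently small AOA errors, but our proof gives no estimate of the tolerable error. The constants are also large, so the results are scaling laws and not design values for small networks.

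\appendices

\section{Proof of Lemma~\ref{lem:chains}}\label{app:chains}

\subsection{An Auxiliary Function}

Fix $h\ge1$. For $a,b\ge0$, define
\[
\psi(a)=\int_0^h\min\{a,x\}\frac{dx}{x}
\]
and $g(a,b)=\psi(a)+\psi(b)-\psi(a+b)$. Then
\[
g(a,b)=\int_0^h\min\{a,b,x,(a+b-x)_+\}\frac{dx}{x}.
\]
Thus $g$ is symmetric and nondecreasing in each argument, and
\begin{align}
g(a,b)&\ge\min\{a,b,h\},\label{eq:g1}\\
g(a,b)&\ge a\ln(b/a)\qquad(0<a,b\le1).\label{eq:g2}
\end{align}

Every probability vector $q$ satisfies
\begin{equation}\label{eq:psi}
\sum_jq_j\,\psi(-\ln q_j)\le(3+\ln h)H(q).
\end{equation}
To see this, put $a_j=-\ln q_j$ and use $\psi(a)\le a(1+\ln h+(-\ln a)_+)$. If $q_j\le1/2$, then $(-\ln a_j)_+\le1$. At most one entry has $q_j=1-\rho>1/2$. For that entry $q_ja_j\le\rho\le a_j$, so $q_ja_j(-\ln a_j)_+\le\rho\ln(1/\rho)\le H(q)$.

\subsection{One Refinement Step}

Below, $\Pr(A)$ and $\Pr(B|A)$ denote probability mass functions evaluated at the realized values.

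\begin{lemma}\label{lem:step}
Let $A,B,F$ be finitely valued random variables such that, given $F$, each of $A$ and $B$ determines the other. Put $\alpha=-\ln\Pr(A)$, $\beta=-\ln\Pr(B|A)$ and $\gamma=-\ln\Pr(A|F)$. Then
\[
\E\min\{h,\gamma\}\le19\big(\E g(\alpha,\beta)+I(A;B)\big).
\]
\end{lemma}
\begin{proof}
Write $\Gamma=\E g(\alpha,\beta)$ and $I=I(A;B)$. Let $a^*,b^*$ be most likely values of $A,B$, and put $\eta_A=\Pr(A\ne a^*)$ and $\eta_B=\Pr(B\ne b^*)$. Let $\eta$ and $\bar\eta$ be the smaller and the larger of these two numbers. If $\eta=0$, then $\gamma=0$, so assume $\eta>0$. Let $\kappa$ be the relative entropy of the law of $B$ given the realized $A$ with respect to the law of $B$. Then $\E\kappa=I$.

\emph{Step 1.} We have $\alpha\ge1-\Pr(A)\ge\eta_A$. Recall that $\|\sqrt p-\sqrt q\|_2^2$ is at most the relative entropy of $p$ with respect to $q$. Apply the triangle inequality to the square roots of the two laws of $B$, omitting the realized value. This gives
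\begin{equation}\label{eq:hell}
\eta_B\le1-\Pr(B)\le2(1-\Pr(B|A))+2\kappa\le2\beta+2\kappa.
\end{equation}
Hence $\eta\le2\min\{\alpha,\beta,1\}+2\kappa$, and by~\eqref{eq:g1},
\begin{equation}\label{eq:step1}
\eta\le2\Gamma+2I.
\end{equation}

\emph{Step 2.} We claim that
\begin{equation}\label{eq:step2}
\eta\ln(\bar\eta/\eta)\le\Gamma+2I+2\eta.
\end{equation}
Suppose first that $\eta=\eta_A$. By~\eqref{eq:hell}, every outcome has $\beta\ge\bar\eta/4$ or $\kappa\ge\bar\eta/4$. In the first case, \eqref{eq:g2} gives $g(\alpha,\beta)\ge\eta\ln(\bar\eta/\eta)-2\eta$. In the second, $\eta\ln(\bar\eta/\eta)\le\bar\eta/e\le2\kappa$. Taking expectations proves~\eqref{eq:step2}.

Otherwise $\eta=\eta_B$. Put $\rho=\Pr(B\ne b^*|A)$, so that $\E\rho=\eta$ and
\[
\eta\ln(\bar\eta/\eta)=\E[\rho\ln(\bar\eta/\rho)]+\E[\rho\ln(\rho/\eta)].
\]
The last term is at most $I$. Indeed, adding $\E[(1-\rho)\ln\frac{1-\rho}{1-\eta}]$, which is nonnegative by Jensen's inequality, turns it into $I(A;\mathbf{1}\{B\ne b^*\})$. If $\rho\le1/2$, all conditional probabilities of $B$ are at most $1-\rho$. Then $\beta\ge\rho$, and $\rho\ln(\bar\eta/\rho)\le g(\alpha,\beta)$ by~\eqref{eq:g2}. If $\rho>1/2$, then $\rho\ln(\bar\eta/\rho)\le\rho$. This proves~\eqref{eq:step2} again.

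\emph{Step 3.} Let $\mathcal{E}$ be the event $\{A\ne a^*\}$ if $\eta=\eta_A$, and $\{B\ne b^*\}$ otherwise. It has probability $\eta$. Given $F$, its complement corresponds to at most one value of $A$. With $q=\Pr(\mathcal{E}^c|F)$, it follows that
\begin{equation}\label{eq:off}
\E[\gamma;\mathcal{E}^c]=\E[-q\ln q]\le\E[1-q]=\eta.
\end{equation}

Put $\beta_0=-\ln\Pr(B)$ and
\[
W=\frac{\eta}{\bar\eta}\,\frac{\max\{\Pr(A),\Pr(B)\}}{\Pr(A|F)}.
\]
Since $\gamma=\ln(\bar\eta/\eta)+\min\{\alpha,\beta_0\}+\ln W$,
\begin{equation}\label{eq:on}
\min\{h,\gamma\}\le\ln(\bar\eta/\eta)+\min\{\alpha,\beta_0,h\}+W.
\end{equation}

Given $F$, the possible pairs $(a,b)$ form a matching, and
\[
\E[W;\mathcal{E}\,|\,F]\le\frac{\eta}{\bar\eta}\sum\big(\Pr(A=a)+\Pr(B=b)\big),
\]
where the sum runs over the pairs of the matching that lie in $\mathcal{E}$. Values other than $a^*$ and $b^*$ contribute at most $2\bar\eta$ to the sum. At most one of $a^*,b^*$ occurs in it, and only if $(a^*,b^*)$ is not in the matching. Such values of $F$ have probability at most $\Pr((A,B)\ne(a^*,b^*))\le2\bar\eta$. Therefore $\E[W;\mathcal{E}]\le4\eta$.

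Finally, $\delta=\beta_0-\beta-1+e^{\beta-\beta_0}$ is nonnegative, and $\E\delta\le I$ because $\E e^{\beta-\beta_0}\le1$. From $\beta_0\le\beta+\delta+1$ and~\eqref{eq:g1},
\[
\E[\min\{\alpha,\beta_0,h\};\mathcal{E}]\le\Gamma+I+\eta.
\]
Integrating~\eqref{eq:on} over $\mathcal{E}$ and using~\eqref{eq:step2} and~\eqref{eq:off} gives $\E\min\{h,\gamma\}\le2\Gamma+3I+8\eta$. Now apply~\eqref{eq:step1}.
\end{proof}

\subsection{Summation over the Stations}

Let $U$ be uniform on $Z$. Define
\[
\nu(t,t')=|\cX_t(U)\cap\cY_{t'}(U)|,\qquad
i_t^\tau=\ln\frac{\nu(t,t)}{\nu(t+\tau,t+\tau)},
\]
and the two potentials
\[
\Phi(\tau)=\frac1\tau\sum_{t\in\mathbb{Z}}\E\psi(i_t^\tau),\quad
\Psi(\tau)=\frac1\tau\sum_{t\in\mathbb{Z}}\E\ln\frac{\nu(t,t)}{\nu(t,t+\tau)}.
\]
Only finitely many terms are nonzero. On each residue class modulo $\tau$, the $i_t^\tau$ sum to at most $\ln n$. Applying~\eqref{eq:psi} conditionally on $\cX_t(U)\cap\cY_t(U)$, we obtain
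\begin{equation}\label{eq:range}
0\le\Phi(\tau)\le(3+\ln h)\ln n,\qquad0\le\Psi(\tau)\le\ln n.
\end{equation}

Fix $l$, and put $\tau=2^l\tau_0$ and $F=\cF_l(U)$. Let $Q_t=\cX_t(U)\cap\cY_{t+\tau}(U)$. Conditionally on $Q_t$, take $A=\cX_{t+\tau}(U)$ and $B=\cY_{t+2\tau}(U)$. In the notation of Lemma~\ref{lem:step},
\begin{align*}
\alpha&=\ln\frac{\nu(t,t+\tau)}{\nu(t+\tau,t+\tau)}\le i_t^\tau,\\
\beta&=\ln\frac{\nu(t+\tau,t+\tau)}{\nu(t+\tau,t+2\tau)}\le i_{t+\tau}^\tau.
\end{align*}
The conditional mutual information is
\[
I_t=I(A;B|Q_t)=\E\ln\frac{\nu(t,t+\tau)}{\nu(t,t+2\tau)}-\E\beta.
\]
Summed over $t$, the first term equals $2\tau\Psi(2\tau)-\tau\Psi(\tau)$ and $\E\beta$ equals $\tau\Psi(\tau)$. Also $i_t^{2\tau}=i_t^\tau+i_{t+\tau}^\tau$. Hence the nonnegative numbers $E_t=\E g(i_t^\tau,i_{t+\tau}^\tau)+I_t$ satisfy
\begin{equation}\label{eq:tele}
\sum_tE_t=2\tau\big[\Phi(\tau)-\Phi(2\tau)+\Psi(2\tau)-\Psi(\tau)\big].
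\end{equation}

Consider a residue class along which $\cF_l$ is aligned. For $t$ in this class, $A$ and $B$ determine each other given $F$, and the quantity $\gamma$ of Lemma~\ref{lem:step} is
\[
\gamma_t=\ln\frac{|F\cap Q_t|}{|F\cap Q_{t+\tau}|}.
\]
These numbers sum to $\ln|F|$ over the class. By subadditivity of $\min\{h,\cdot\}$, Lemma~\ref{lem:step} and the monotonicity of $g$, $\E\min\{h,\ln|F|\}$ is at most $19\sum E_t$, with the sum taken over the class. There are at least $\tau/2$ such classes, so~\eqref{eq:tele} gives
\[
\E\min\{h,\ln|F|\}\le76\big[\Phi(\tau)-\Phi(2\tau)+\Psi(2\tau)-\Psi(\tau)\big].
\]
The right side telescopes over $l$, and~\eqref{eq:range} completes the proof.

\section{Proof of Lemma~\ref{lem:angles}}\label{app:angles}

If $D=3$, choose rational $\lambda,\mu$ such that $(x,y,z)\mapsto(x+\lambda z,y+\mu z)$ is injective on the union of $Z$ and the stations. The projected stations have algebraically independent coordinates, and no $m_l(\bu)$ decreases. It is therefore enough to treat $D=2$.

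Translate all points and stations by $(x_L^k,x_L^k)$, with $k\ge2$ chosen so that no point of $Z$ has a zero coordinate. This preserves~\eqref{eq:adm}. Write points as $(u_1,u_2,u_3)=(x,y,1)$. Station $l$ becomes $\bsig_l=(x_l,y_l,1)$, with $v(\sigma_{li})=(3-i)2^l$.

A bearing line of station $l$ has an equation $\sum_ie_iu_i=0$ with $\sum_ie_i\sigma_{li}=0$. The least of the values $v(e_i\sigma_{li})$ is finite and is attained at two indices $i<i'$. Choose such a pair, and call the remaining index $j$ the \emph{type} of the line. Then $e_i,e_{i'}\ne0$ and $v(e_{i'})-v(e_i)=(i'-i)2^l$.

Put $X=u_{i'}/u_j$ and $Y=u_i/u_j$. These functions on $Z$ depend only on $j$, and together they determine the point. For two distinct points of $Z$ on the line, their differences satisfy $e_i\Delta Y+e_{i'}\Delta X=0$. Thus $\Delta X\ne0$ and
\begin{equation}\label{eq:shift}
v(\Delta Y)=v(\Delta X)+(i'-i)2^l.
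\end{equation}

Fix $j$. Let $\cX_t$ and $\cY_t$ be the partitions given by the equivalence relations $v(\Delta X)\ge t$ and $v(\Delta Y)\ge t$. Let $\cF_l$ consist of those classes of equal AOA at station $l$ whose line has type $j$, with all other points as singletons. By~\eqref{eq:shift}, $\cF_l$ is $2^l(i'-i)$-aligned. Apply Lemma~\ref{lem:chains} and sum over the three types.

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

We lift the problem by one dimension, as in~\cite{dgp} and implicitly in the lattice examples of~\cite{ars,rnw}. Integer intervals are replaced by sets of polynomial values, like those used for transcendental dilates~\cite{kl,cl}.

\subsection{Two Building Blocks}

Put $\bsig_l=(\bs_l,1)\in\R^{D+1}$. Suppose that, for each $l$, a finite set $V\subset\R^{D+1}$ is covered by at most $P$ lines parallel to $\bsig_l$. Then
\begin{equation}\label{eq:lift}
G\ge|V|.
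\end{equation}
Indeed, translate $V$ by a vector $\mathbf{o}$ and divide each point by its last coordinate. For an open set of choices of $\mathbf{o}$, all images lie in a given ball inside $\mathcal{R}$. They are distinct unless $\mathbf{o}$ lies on one of finitely many lines. Points that differ by a multiple of $\bsig_l$ have images collinear with $\bs_l$. These images have the same AOA, because the ball does not contain $\bs_l$.

Next, take a group of at most $k$ stations. Let $W_j\subset\R$ be the set of values, at their coordinates, of the integer polynomials of degree at most $j$ whose coefficients have modulus at most $(k+1)^j$. These sets increase with $j$, $W_0=\{-1,0,1\}$, and
\begin{equation}\label{eq:size}
\ln|W_j|\le\binom{j+3k}{j}\ln\big(3(k+1)^j\big).
\end{equation}
Given $j$ and $q$, choose reals $\mu_1,\ldots,\mu_q$ such that $S=\sum_i\mu_iW_j$ has exactly $|W_j|^q$ elements. Put $S'=\sum_i\mu_iW_{j+1}$, so that $|S'|\le|W_{j+1}|^q$.

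\subsection{Part (i)}

Let $h\ge128$ and $k=\lfloor\log_{128}h\rfloor$. Divide the stations into $\lceil L/k\rceil$ groups of at most $k$.

For each group, \eqref{eq:size} gives $\ln|W_k|\le64^k\ln3\le h$. Hence some $j<k$ has $\ln|W_{j+1}|\le64\ln|W_j|$. With $q=\lceil h/\ln|W_j|\rceil$, we get $|S|\ge e^h$ and $|S'|\le e^{128h}$. The set $\sum_lS\bsig_l$, summed over the group, lies in $(S')^{D+1}$. It therefore has at most $e^{512h}$ elements.

Let $V$ be the sum of these sets over all groups. Then $\ln|V|\le512h\lceil L/k\rceil$. Every line parallel to $\bsig_l$ that meets $V$ contains at least $e^h$ of its points, so there are at most $|V|e^{-h}$ such lines. If $|V|\le P$, apply~\eqref{eq:lift} to the union of $\lfloor Pe^h/|V|\rfloor$ disjoint translates of $V$. This gives $G\ge Pe^h/2$.

Now take $h=c_1\min\{\ln P,\,r\ln(2+r)\}$ with $c_1=1/(512\cdot21)$. For large $r$, we have $h\ge c_1r\ge\max\{128,\sqrt{2+r}\}$, and so $k\ge\ln(2+r)/20$. Therefore
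\[
\ln|V|\le512h(1+L/k)\le512c_1(\ln P+20rL)=\ln P.
\]
It follows that $\ln(G/P)\ge h-\ln2\ge h/2$.

\subsection{Part (ii)}

Use a single group, with $k=L$. Let $\eta=\epsilon/3$, and choose a positive integer $J$ with $(1+\eta)^J>(J+3)^5$. By~\eqref{eq:size}, $\ln|W_{JL}|\le(J+3)^{5L}$. Since $\ln|W_0|>1$, some $j<JL$ satisfies $\ln|W_{j+1}|\le(1+\eta)\ln|W_j|$. If $c_\epsilon$ is small enough, then also $\ln|W_j|\le\sqrt{\ln P}$.

Take
\[
q=\Big\lfloor\frac{\ln P}{(1+\eta)D\ln|W_j|}\Big\rfloor,\qquad V=S^{D+1}.
\]
The line through $\mathbf{x}\in V$ parallel to $\bsig_l$ is determined by $(x_i-\sigma_{li}x_{D+1})_{i\le D}\in(S')^D$. There are at most $|S'|^D\le P$ such lines. By~\eqref{eq:lift},
\[
\ln G\ge\frac{D+1}{(1+\eta)D}\ln P-4\sqrt{\ln P}.
\]
This is at least $(1+1/D-\epsilon)\ln P$ for large $P$. The hypothesis $3\le L\le c_\epsilon\ln\ln P$ forces $P$ to be large when $c_\epsilon$ is small.

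\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Let $Z$ be the solution set and $n=|Z|$. Since $\mathbf{w}_1,\ldots,\mathbf{w}_d$ are linearly independent, $n\le P^d$. Assume $n\ge2$. Choose a valuation with $v(w_{li})=\tau_{li}$, where $\tau_{l1}=0$ and $\tau_{li}=2^ln^{2i}$ for $i\ge2$.

Fix $l$, and consider two distinct points of $Z$ with the same $l$th measurement. Their difference satisfies $\sum_iw_{li}\Delta x_i=0$, so the minimum
\[
\omega=\min_i\big(v(\Delta x_i)+\tau_{li}\big)
\]
is attained at least twice. Call the largest minimizing index $j\in\{2,\ldots,d\}$ the \emph{type} of the pair. Call a set \emph{homogeneous} if all its pairs have the same type.

\emph{Homogeneous subsets.} Let $F$ be a nonempty set of points with a common $l$th measurement. Let $b_j(F)$ be the largest size of a homogeneous subset of type $j$. We claim that $\prod_{j=2}^db_j(F)\ge|F|$. The key $(\omega,-j)$ of a pair, ordered lexicographically, satisfies the ultrametric inequality. If $|F|\ge2$, then $F$ therefore splits into at least two parts such that all pairs from different parts have the least key, and hence one type $j$. For this type, $b_j(F)$ is at least the sum of its values on the parts. For each other type, $b_i(F)$ is at least their maximum. The claim follows by induction.

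From a measurement class of size $m\ge2$, remove largest homogeneous subsets as long as at least $\max\{2,m/2\}\ge\sqrt m$ points remain. The removed sets cover at least $m/2$ points, and each has size at least $m^{1/(2d)}$.

\emph{Alignment.} Fix $j$. Define $\cX_t$ by $v(\Delta x_j)\ge t$ and $\cY_t$ by $\min_{i<j}v(\Delta x_i)\ge t$. Let $\cF_l$ consist of the removed sets of type $j$ for measurement $l$, with all other points as singletons. With $\tau=\tau_{lj}$, a pair of type $j$ satisfies
\[
v(\Delta x_j)=\omega-\tau,\qquad \omega-\tau/n^2\le\min_{i<j}v(\Delta x_i)\le\omega.
\]
So $\cX_t$ eventually separates the pair, and $\cX_t$ and $\cY_{t+\tau}$ disagree on it for at most $\tau/n^2$ integers $t$. There are fewer than $n^2/2$ pairs. Hence $\cF_l$ is $\tau_{lj}$-aligned.

Apply Lemma~\ref{lem:chains} with $\tau_0=n^{2j}$ and sum over $j$. Writing $m_l(\mathbf{x})$ for the size of the measurement class of $\mathbf{x}$, we obtain
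\[
\sum_{l,\mathbf{x}}\min\{h,\ln m_l(\mathbf{x})\}\le304\,d(d-1)(4+\ln h)\,n\ln n.
\]
Lemma~\ref{lem:count}, with $M=L$ and $\Lambda=C_d\ln P$, completes the proof.

\begin{thebibliography}{99}

\bibitem{garcia} N.~Garcia, H.~Wymeersch, E.~G. Larsson, A.~M. Haimovich, and M.~Coulon, ``Direct localization for massive MIMO,'' \emph{IEEE Trans. Signal Process.}, vol.~65, no.~10, pp.~2475--2487, 2017.

\bibitem{bishop} A.~N. Bishop and P.~N. Pathirana, ``Localization of emitters via the intersection of bearing lines: A ghost elimination approach,'' \emph{IEEE Trans. Veh. Technol.}, vol.~56, no.~5, 2007.

\bibitem{liu} L.~Liu, S.~Zhang, R.~Du, T.~X. Han, and S.~Cui, ``Networked sensing in 6G cellular networks: Opportunities and challenges,'' arXiv:2206.00493, 2022.

\bibitem{three} ``Sharp ghost bounds for three-receiver bearing-only localisation,'' arXiv:2612.18349, 2026.

\bibitem{chang} M.-C. Chang and J.~Solymosi, ``Sum-product theorems and incidence geometry,'' \emph{J. Eur. Math. Soc.}, vol.~9, no.~3, pp.~545--560, 2007.

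\bibitem{rnw} O.~Roche-Newton and A.~Warren, ``Improved bounds for pencils of lines,'' arXiv:1805.09188, 2018.

\bibitem{st} E.~Szemer\'edi and W.~T. Trotter, ``Extremal problems in discrete geometry,'' \emph{Combinatorica}, vol.~3, pp.~381--392, 1983.

\bibitem{ars} N.~Alon, I.~Ruzsa, and J.~Solymosi, ``Sums, products and ratios along the edges of a graph,'' arXiv:1802.06405, 2018.

\bibitem{mps} J.~Matou\v{s}ek, A.~P\v{r}\'iv\v{e}tiv\'y, and P.~\v{S}kovro\v{n}, ``How many points can be reconstructed from $k$ projections?'' \emph{SIAM J. Discrete Math.}, vol.~22, pp.~1605--1623, 2008.

\bibitem{dym} N.~Dym, M.~Wellershoff, E.~Tsoukanis, D.~Levy, and R.~Balan, ``Quantitative bounds for sorting-based permutation-invariant embeddings,'' arXiv:2510.22186, 2025.

\bibitem{lester} C.~G. Lester and R.~H. S{\o}rensen, ``How many sorted projections determine any $n$ points in $k$ dimensions?'' arXiv:2611.06470, 2026.

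\bibitem{dgp} P.~Dulio, R.~J. Gardner, and C.~Peri, ``Discrete point X-rays,'' \emph{SIAM J. Discrete Math.}, vol.~20, pp.~171--188, 2006.

\bibitem{bcdz} J.~Brakensiek, Y.~Chen, M.~Dhar, and Z.~Zhang, ``Combinatorial bounds for list recovery via discrete Brascamp--Lieb inequalities,'' arXiv preprint, 2025.

\bibitem{ep} A.~J. Engler and A.~Prestel, \emph{Valued Fields}. Springer, 2005.

\bibitem{monsky} P.~Monsky, ``On dividing a square into triangles,'' \emph{Amer. Math. Monthly}, vol.~77, pp.~161--164, 1970.

\bibitem{hs} M.~Hochman and P.~Shmerkin, ``Local entropy averages and projections of fractal measures,'' \emph{Ann. of Math.}, vol.~175, pp.~1001--1059, 2012.

\bibitem{kl} S.~Konyagin and I.~{\L}aba, ``Distance sets of well-distributed planar sets for polygonal norms,'' \emph{Israel J. Math.}, vol.~152, pp.~157--179, 2006.

\bibitem{cl} D.~Conlon and J.~Lim, ``Sums of transcendental dilates,'' \emph{Bull. London Math. Soc.}, vol.~55, 2023.

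\end{thebibliography}
\end{document}
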